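# Limits of Momentum Acceleration with a Fixed Step Size on Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much can be gained by adapting the momentum of gradient descent while its step size $\alpha$ stays fixed. We consider quadratics with Hessian spectrum in $[\mu,L]$ and put $\kappa=L/\mu$. For $\alpha\le 1/L$, every schedule of nonnegative heavy-ball momenta is matched or beaten, on all these problems at once, by a schedule that never uses momentum twice in a row. This yields the exact optimal worst-case rate. At $\alpha=1/L$, the best factor per step is $\exp(-(4/\pi+o(1))/\sqrt\kappa)$ as $\kappa\to\infty$, whereas conjugate gradient has the constant $2$. The lower bound covers all adaptive rules with nonnegative momentum, in dimension larger than the number of steps. Among all $\alpha>0$, only Polyak's step size lets nonnegative momentum reach the conjugate gradient factor. If negative momenta are allowed, every $\alpha\le1/L$ reaches it. For FISTA-type schemes on $\ell_1$ problems, with step $1/L$ and iterates that keep the sign pattern of the solution, the sharp constant is $\sqrt3$.

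## 1 Introduction

Sparse signals are commonly recovered by solving
$$\min_x\ \lambda f(x)+g(x),$$
where $g$ is a least-squares misfit and $f$ is a regularizer such as the $\ell_1$ norm. Line searches are inconvenient for such problems, so it is attractive to fix the step size and obtain all the acceleration from momentum.

Hu, Lou, Wang, Yan, Yang and Ye [10], building on Wang and Ye [17], take the momentum from nonlinear conjugate gradient (CG) formulas. For the Fletcher–Reeves (FR) formula on a quadratic with Hessian $A$, they prove that linearly independent gradients $r^{(0)},\dots,r^{(l)}$ satisfy
$$\|r^{(l)}\|\le 2(1+K_l)\left(\frac{\sqrt{\kappa(A)}-1}{\sqrt{\kappa(A)}+1}\right)^{l}\|r^{(0)}\|. \tag{1}$$
Here $K_l$ depends on the conditioning of the computed gradients. They point out that the argument extends to other momentum formulas, and they leave the effect of the formula on this conditioning as future work. If some formula kept $K_l$ subexponential, a fixed step size would cost nothing in the rate.

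We study this question for all formulas at once. Rules with nonnegative momentum, including FR and Dai–Yuan (DY), cannot keep $K_l$ subexponential in the worst case, except possibly at a single step size. For step sizes at most $1/L$, we compute the exact loss. At step $1/L$, the optimal factors have the form $\exp(-(C+o(1))/\sqrt\kappa)$ with the following constants.

| Momentum | $C$ | Source |
|---|---|---|
| Heavy ball, constant | $1$ | classical |
| Heavy ball, any nonnegative schedule | $4/\pi$ | Theorem 2 |
| FISTA type, any schedule, sign-preserving runs | $\sqrt3$ | Theorem 6 |
| Heavy ball, any real schedule | $2$ | Theorem 4 |

The main tool is a pointwise comparison of residual polynomials (Theorem 1). It also shows that, on each fixed quadratic and as $\alpha\to0$, the best $2n$ steps with nonnegative momentum are worth exactly $n$ CG steps. The DY formula attains this limit. All results assume exact arithmetic, and the optimal schedules depend on the number of steps.

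Section 2 treats a quadratic objective, Section 3 treats $\ell_1$ minimization, and Section 4 concludes.

## 2 Minimizing a single function

Section 2.1 recalls earlier work and standard tools. Sections 2.2, 2.3 and 2.4 analyze nonnegative, negative and DY momentum, respectively.

### 2.1 Literature review

Let $g(x)=\frac12x^{\mathsf T}Ax+x^{\mathsf T}b$, where $A$ is symmetric with spectrum in $[\mu,L]$ and $0<\mu<L$. Write $x^*$ for the minimizer and $r^{(l)}=\nabla g(x^{(l)})$. Gradient descent with momentum and a fixed step is
$$x^{(l+1)}=x^{(l)}-\alpha r^{(l)}+\beta_l\,(x^{(l)}-x^{(l-1)}),\qquad x^{(-1)}=x^{(0)}. \tag{2}$$
We call $\beta_1,\beta_2,\dots$ a *schedule* and set $\beta_0=0$. The FR [4] and DY [2] rules are
$$\beta_l^{FR}=\frac{\|r^{(l)}\|^2}{\|r^{(l-1)}\|^2},\qquad 
\beta_l^{DY}=\frac{\alpha\|r^{(l)}\|^2}{\langle x^{(l)}-x^{(l-1)},\,r^{(l)}-r^{(l-1)}\rangle}.$$
Both are nonnegative here. We use the sign convention of [2]. The DY formula printed in [10] has the opposite sign, and our statements on DY do not concern that version.

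The benchmark is the factor
$$\rho_{\rm cg}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
which CG [8] attains and no first-order method improves in high dimension [13]. Polyak [14] attains it with constant momentum at the step size $\alpha_*=4/(\sqrt L+\sqrt\mu)^2$. For $\alpha\le\alpha_*$, the best constant momentum gives the factor $1-\sqrt{\alpha\mu}$.

Much is known when the step size varies. Young [18] attains $\rho_{\rm cg}$ without momentum, Goujaud et al. [5] optimize cyclical steps with constant momentum, and the method of [6] adapts both parameters. The adaptive Nesterov scheme of [9] fixes the step and aims at the factor $1-1/\sqrt\kappa$. The heavy-ball lower bounds of [7, 12] concern general smooth convex functions and predetermined parameters. We know of no earlier determination of the optimal rate over momentum schedules at a prescribed step size.

The iteration (2) gives $r^{(l)}=R_l(\alpha A)r^{(0)}$, and likewise for $x^{(l)}-x^*$, where
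$$R_0=P_0=1,\qquad R_{l+1}=R_l-tP_l,\qquad P_l=R_l+\beta_lP_{l-1}. \tag{3}$$
The variable $t$ ranges over $[u,v]:=[\alpha\mu,\alpha L]$. The polynomial $R_l$ has degree $l$, leading coefficient $(-1)^l$ and $R_l(0)=1$. Hence **its zeros have product one**.

A zero momentum $\beta_i=0$ restarts the recurrence, and then
$$R_{i+2}=\big((1-t)^2-\beta_{i+1}t\big)R_i .$$
With $w(t)=t+1/t$ and $\beta=w(\tau)-2$, this two-step factor is
$$(1-t)^2-\beta t=(1-t/\tau)(1-t\tau)=t\,\big(w(t)-w(\tau)\big). \tag{4}$$

We use two classical tools. The first is the potential theory of an interval $I=[a_1,a_2]$ [15]. Let $\nu_I$ be its arcsine probability measure and $c_I=(a_2-a_1)/4$. Write $y=\frac{a_1+a_2}2+c_I(\zeta+\zeta^{-1})$ with $|\zeta|\le1$, and define the Green function $G_I(y)=-\log|\zeta|\ge0$. Then
$$\int\log|w-y|\,d\nu_I(w)=\log c_I+G_I(y)\qquad(y\in\mathbb C), \tag{5}$$
$$G_I(y)=2\operatorname{artanh}\sqrt{\frac{a_1-y}{a_2-y}}\qquad(y\le a_1). \tag{6}$$
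The Bernstein–Walsh inequality states that $|Q(y)|\le e^{lG_I(y)}\max_I|Q|$ when $\deg Q\le l$.

The second is Gauss quadrature [16]. Let $\nu$ be a probability measure on $[u,v]$ with infinite support, and let $t_i,\omega_i$ be its $N$ Gauss nodes and weights. Take $A=\operatorname{diag}(t_i/\alpha)$ and $r^{(0)}=(\sqrt{\omega_i})_i$, a unit vector. Exactness of the quadrature and Jensen's inequality give
$$\|Q(\alpha A)r^{(0)}\|=\|Q\|_{L^2(\nu)}\ge\exp\int\log|Q|\,d\nu\qquad(\deg Q<N). \tag{7}$$
This problem is chosen before the schedule, so lower bounds obtained from (7) apply to adaptive rules.

### 2.2 Nonnegative momentum gradient descent

We first show that consecutive positive momenta never help when $\alpha\le1/L$.

**Theorem 1.** *Let $\beta_1,\dots,\beta_{l-1}\ge0$, and let $\tau_1,\dots,\tau_m$ be the zeros of $R_l$ in $(0,1)$. Then $2m\le l$. The schedule with $\tilde\beta_{2j-1}=w(\tau_j)-2$ for $j\le m$, and all other momenta zero, satisfies*
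$$|\tilde R_l(t)|\le|R_l(t)|\qquad(0\le t\le1).$$
*Thus, for $\alpha\le1/L$, its error after $l$ steps is no larger in any eigendirection of any problem.*

*Proof.* We prove an inequality for the argument of $R_l$ on the unit circle and then integrate it against a positive kernel. Throughout, $\operatorname{Arg}$ is the principal argument.

*Step 1: a sector property.* Let $\operatorname{Arg}z=\phi\in(0,\pi)$ and $\psi=(\pi-\phi)/2$. The sector
$$\mathcal S=\{\xi\ne0:\ 0\le\operatorname{Arg}\xi\le2\psi\}$$
is closed under addition. Both inversion and multiplication by $-z$ map it onto its complex conjugate $\overline{\mathcal S}$.

At the point $z$, put $s_i=P_i/R_i$, $q_i=R_{i+1}/R_i$ and $m_{i+1}=P_i/R_{i+1}$. By (3),
$$s_0=1,\qquad q_i=1-zs_i,\qquad m_{i+1}=\frac1{1/s_i-z},\qquad s_{i+1}=1+\beta_{i+1}m_{i+1}.$$
Induction shows that these quantities are defined, with $s_i,m_{i+1}\in\mathcal S$ and $q_i\in\overline{\mathcal S}$. So $R_l$ has no nonreal zeros. Since (3) gives $R_l(t)\ge1$ for $t\le0$, all its zeros $\tau_1,\dots,\tau_l$ are positive. Moreover,
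$$\sum_{j=1}^l\operatorname{Arg}(1-z/\tau_j)=\sum_{i=0}^{l-1}\operatorname{Arg}q_i, \tag{8}$$
because both sides are continuous branches of $\arg R_l$ on the upper half-plane that tend to $0$ as $z\to0$.

*Step 2: the unit circle.* Take $z=e^{i\phi}$, so that $\operatorname{Arg}(1-z)=-\psi$. For $i\ge1$,
$$q_i=(1-z)+\beta_i(-zm_i),$$
where $1-z$ and $-zm_i$ both lie in $\overline{\mathcal S}$. From $m_iq_{i-1}=s_{i-1}$ we obtain
$$\operatorname{Arg}(-zm_i)=-2\psi+\operatorname{Arg}s_{i-1}-\operatorname{Arg}q_{i-1}\ge-2\psi-\operatorname{Arg}q_{i-1}.$$
Within $\overline{\mathcal S}$, the argument of a sum lies between the arguments of its terms. Therefore
$$\operatorname{Arg}q_i\ge\min\{-\psi,\ -2\psi-\operatorname{Arg}q_{i-1}\}.$$
In terms of $\Theta_i=\sum_{j<i}(\operatorname{Arg}q_j+\psi)$, this reads $\Theta_{i+1}\ge\min\{\Theta_i,\Theta_{i-1}\}$. As $\Theta_0=\Theta_1=0$, all $\Theta_i$ are nonnegative. By (8),
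$$\sum_{j=1}^l\theta_{\tau_j}(\phi)\ge0,\qquad\text{where }\ \theta_\tau(\phi)=\operatorname{Arg}(1-e^{i\phi}/\tau)+\frac{\pi-\phi}2. \tag{9}$$

*Step 3: integration.* For $\tau\ge1$, the sine series of $\theta_\tau$ on $(0,\pi)$ is $\sum_{p\ge1}p^{-1}(1-\tau^{-p})\sin p\phi$. Also $\theta_{1/\tau}=-\theta_\tau$, since
$$(1-z/\tau)(1-z\tau)=-z\,\big(w(\tau)-2\cos\phi\big)$$
has argument $-2\psi$ and both factors on the left lie in $\overline{\mathcal S}$.

For $0\le t<1$, consider the kernel
$$\mathcal K_t(\phi)=\frac2\pi\sum_{p\ge1}t^p\sin p\phi=\frac2\pi\,\frac{t\sin\phi}{1-2t\cos\phi+t^2}\ge0 .$$
Termwise integration gives
$$\int_0^\pi\theta_\tau\mathcal K_t\,d\phi=
\begin{cases}\ \ \log\dfrac{1-t/\tau}{1-t},&\tau\ge1,\\[2mm]-\log\dfrac{1-t\tau}{1-t},&\tau<1.\end{cases}$$
Integrating (9) against $\mathcal K_t$ and exponentiating, we find
$$\prod_{j>m}(1-t/\tau_j)\ \ge\ (1-t)^{l-2m}\prod_{j\le m}(1-t\tau_j).$$
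The left side stays bounded as $t\to1$, which forces $l\ge2m$. Now multiply both sides by $\prod_{j\le m}|1-t/\tau_j|$. The left side becomes $|R_l(t)|$, and by (4) the right side becomes $|\tilde R_l(t)|$. The case $t=1$ follows by continuity. ∎

This gives a comparison with the CG iterates $\hat x^{(n)}$, started at $x^{(0)}$, on each individual problem.

**Corollary 1.** *If $\alpha\le1/L$, then for every problem, starting point and $n\ge1$,*
$$(1-\alpha^2L^2)^n\,\|\hat x^{(n)}-x^*\|_A\ \le\ \inf_{\beta\ge0}\|x^{(2n)}-x^*\|_A\ \le\ \|\hat x^{(n)}-x^*\|_A .$$

*Proof.* By Theorem 1, it suffices to consider products of $n$ factors (4) with $\tau_j\in(0,1]$. Replacing any $\tau_j>v$ by $v$ decreases the modulus of its factor on $[u,v]$. After this replacement, $1-t\tau_j\ge1-v^2$. The lower bound follows because CG minimizes $\|Q(A)(x^{(0)}-x^*)\|_A$ over $\deg Q\le n$ with $Q(0)=1$.

For the upper bound, let the $\tau_j/\alpha$ be the zeros of the CG polynomial. They lie in $[\mu,L]$, so $0\le1-t\tau_j\le1$. ∎

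Next we compute the optimal worst-case factor. For $\alpha\le1/L$, define $\rho_+$ by
$$\log\frac1{\rho_+}=\frac1\pi\int_0^\pi\operatorname{artanh}\left(\frac1{\sqrt\kappa}\left|\frac{1-\alpha Le^{i\phi}}{1-\alpha\mu e^{i\phi}}\right|\right)d\phi. \tag{10}$$

**Theorem 2.** *Let $0<\alpha\le1/L$.*

*(a) For each $N$, there are a problem in $\mathbb R^N$ and a starting point for which every nonnegative schedule satisfies $\|r^{(l)}\|\ge\rho_+^{\,l}\|r^{(0)}\|>0$ for all $l<N$.*

*(b) For each $n$, there is a nonnegative schedule, depending only on $n,\alpha,\mu,L$, such that $\|r^{(2n)}\|\le4\rho_+^{2n}\|r^{(0)}\|$ on every problem.*

*Proof.* The map $w$ is a bijection from $[u,v]$ onto $I=[w(v),w(u)]\subset[2,\infty)$. Let $\nu$ be the measure on $[u,v]$ that corresponds to $\nu_I$. For $0<t\le1$,
$$w(t)-2\cos\phi=\frac{|1-te^{i\phi}|^2}t,\qquad \log t=-\frac1\pi\int_0^\pi\log\big(w(t)-2\cos\phi\big)\,d\phi .$$
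The first identity and (6) show that $\frac1\pi\int_0^\pi G_I(2\cos\phi)\,d\phi=-2\log\rho_+$. The second identity and (5) then give
$$\int\log t\,d\nu=2\log\rho_+-\log c_I. \tag{11}$$

(a) By (4), (5) and (11), every $\beta\ge0$ satisfies
$$\int\log|(1-t)^2-\beta t|\,d\nu=2\log\rho_++G_I(2+\beta)\ge2\log\rho_+ .$$
The case $\beta=0$ gives $\int\log|1-t|\,d\nu\ge\log\rho_+$. Theorem 1 now yields
$$\int\log|R_l|\,d\nu\ge\int\log|\tilde R_l|\,d\nu\ge l\log\rho_+ ,$$
and (7) finishes this part.

(b) We use the rational functions of Chebyshev and Markov [1]. Put $y_j=2\cos\frac{(2j-1)\pi}{2n}$ for $1\le j\le n$, so that $\prod_j(w(t)-y_j)=t^n+t^{-n}$. By (5) and (11),
$$\Gamma:=\sum_jG_I(y_j)=\int\log(t^n+t^{-n})\,d\nu-n\log c_I\ge-2n\log\rho_+ .$$
In the variable $\zeta$ of Section 2.1, the point $y_j$ corresponds to $\zeta_j=-e^{-G_I(y_j)}$. Define
$$B(\zeta)=\prod_{j=1}^n\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad\Phi=\tfrac12\big(B+1/B\big).$$
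Since $\Phi$ is invariant under $\zeta\mapsto1/\zeta$, it is a rational function of $w$. Its poles are the $y_j$, all simple, and $\Phi(\infty)=\cosh\Gamma$. On $I$ it equals $\cos(\arg B)$, where $\arg B$ runs from $0$ to $n\pi$. Hence it has $n$ zeros $w_j\in I$, and
$$\prod_j\left|\frac{w-w_j}{w-y_j}\right|=\frac{|\Phi(w)|}{\cosh\Gamma}\le2\rho_+^{2n}\qquad(w\in I).$$
Choose $\beta_{2j-1}=w_j-2\ge0$ and $\beta_{2j}=0$. On $[u,v]$, (4) gives
$$|R_{2n}(t)|=(1+t^{2n})\prod_j\left|\frac{w(t)-w_j}{w(t)-y_j}\right|\le4\rho_+^{2n}.\qquad∎$$

For fixed $\alpha L\le1$ and $\kappa\to\infty$, formula (10) becomes
$$\log\frac1{\rho_+}=\frac{1+O(1/\kappa)}{\sqrt\kappa}\cdot\frac1\pi\int_0^\pi|1-\alpha Le^{i\phi}|\,d\phi .$$
The last factor equals $4/\pi$ at $\alpha=1/L$. At that step size, the best nonnegative momentum therefore needs asymptotically $\pi/2$ times as many iterations as CG in the worst case. As $\alpha\to0$, we have $\rho_+\to\sqrt{\rho_{\rm cg}}$, and the ratio becomes $2$.

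Some loss remains at every step size but one.

**Theorem 3.** *For every $\alpha>0$ with $\alpha\ne\alpha_*$, there is $\hat\rho=\hat\rho(\alpha,\mu,L)>\rho_{\rm cg}$ with the following property. For each $N$, there are a problem in $\mathbb R^N$ and a starting point for which every nonnegative schedule satisfies*
$$\|r^{(l)}\|\ge(2l+1)^{-1/2}\hat\rho^{\,l}\,\|r^{(0)}\|>0\qquad(l<N).$$

*Proof.* Let $I=[u,v]$, $G=G_I$ and $M=\max_I|R_l|$. Expanding in Chebyshev polynomials gives $M\le\sqrt{2l+1}\,\|R_l\|_{L^2(\nu_I)}$. By (7), it suffices to show $M\ge\hat\rho^{\,l}$. Note that
$$G(0)=-\log\rho_{\rm cg},\qquad c_I=(\alpha/\alpha_*)\rho_{\rm cg}.$$
If $\alpha>\alpha_*$, then (5) gives $M\ge c_I^{\,l}$ because $\pm R_l$ is monic. So we may take $\hat\rho=c_I$.

Let $\alpha<\alpha_*$ and $0<s\le1$. At $t=-s$, the recurrence (3) reads
$$R_{i+1}=(1+s)R_i+s\beta_iP_{i-1},\qquad P_i=R_i+\beta_iP_{i-1}.$$
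The numbers $s^iR_i(-1/s)$ and $s^iP_i(-1/s)$ have the same initial values. They obey the same recurrence, except that $\beta_i$ becomes $s\beta_i$ in the second equation. All terms are nonnegative, so
$$s^lR_l(-1/s)\le R_l(-s). \tag{12}$$

The function $h=\log M+lG-\log|R_l|$ is nonnegative by Bernstein–Walsh. It is harmonic off $[0,\infty)$ because the zeros of $R_l$ are positive. By (12),
$$h(-1/s)\ge h(-s)+l\eta\ge l\eta,\qquad\eta:=G(-1/s)+\log s-G(-s).$$
As $s\to0$, we have $\eta\to\log(\alpha_*/\alpha)>0$. Fix $s$ with $\eta>0$.

The Poisson representation of $h(\xi^2)$ on $\operatorname{Im}\xi>0$ shows that $h(-y)/\sqrt y$ is nonincreasing for $y>0$. Since $R_l(-y)\ge1$, we obtain for $0<y\le1$
$$\log M+lG(-y)\ge h(-y)\ge\sqrt{sy}\;h(-1/s)\ge l\eta\sqrt{sy}.$$
Take $\log\hat\rho=\eta\sqrt{sy}-G(-y)$. This equals $\log\rho_{\rm cg}+\eta\sqrt{sy}-O(y)$, which exceeds $\log\rho_{\rm cg}$ for small $y$. ∎

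In these examples $r^{(0)},\dots,r^{(N-1)}$ are linearly independent, by (7) and $\deg R_l=l$. Thus the hypothesis of (1) holds, and $\kappa(A)\le\kappa$. Any bound of the form (1) for a nonnegative rule with $\alpha\ne\alpha_*$ must then have
$$1+K_l\ge\frac{(\hat\rho/\rho_{\rm cg})^l}{2\sqrt{2l+1}}\qquad(l<N).$$

### 2.3 Negative momentum gradient descent

The loss in Theorem 2 is caused by the sign of the momentum. Without that restriction, a single large zero can compensate for all the small ones.

**Theorem 4.** *Let $0<\tau_1<\dots<\tau_n<1$. There exist $\beta_1,\dots,\beta_{n-1}<0<\beta_n$ such that*
$$R_{n+1}(t)=(1-\tau_1\cdots\tau_n\,t)\prod_{j=1}^n(1-t/\tau_j).$$
*Consequently, for each $\alpha\le1/L$ and each $n$, some real schedule gives $\|r^{(n+1)}\|\le2\rho_{\rm cg}^{\,n}\|r^{(0)}\|$ on every problem.*

*Proof.* The last claim follows by taking the Chebyshev nodes of $[u,v]$ as the $\tau_j$, since the extra factor lies in $[0,1]$.

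The zeros of $R_{n+1}$ have product one. So it suffices to find a zero of
$$F_n(\beta)=\big(R_{n+1}(\tau_j)\big)_{j=1}^n\quad\text{in}\quad\Omega_n=\{\beta_1,\dots,\beta_{n-1}<0<\beta_n\}.$$
We show by induction that the zero set of $F_n$ in $\Omega_n$ is compact and that its Brouwer degree [3] is $\pm1$. This is clear for $F_1=(1-\tau_1)^2-\beta_1\tau_1$.

For $n\ge2$, deform $F_n$ by increasing $\tau_n$ to $1$. Fix $0<\varepsilon<\tau_1-1-\log\tau_1$, and work on the larger domain $\Omega'=(-\infty,\varepsilon)\times\Omega_{n-1}$. Let $\beta$ be a zero of $F_n$ in the closure of $\Omega'$, at any stage of the deformation. The zeros of $R_{n+1}$ are then $\tau_1,\dots,\tau_n$ and $\tau_{n+1}=1/(\tau_1\cdots\tau_n)>1$.

By (3), $R_{n+1}(t)=\det(T-tI)$, where $T$ is tridiagonal with diagonal $1,1+\beta_1,\dots,1+\beta_n$, superdiagonal entries $1$ and subdiagonal $\beta_1,\dots,\beta_n$. The traces of $T$ and $T^2$, together with $\sum_j\log\tau_j=0$, give
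$$\sum_i\beta_i=\sum_{j=1}^{n+1}(\tau_j-1-\log\tau_j)>\varepsilon,\qquad\sum_i(\beta_i^2+4\beta_i)=\sum_{j=1}^{n+1}(\tau_j^2-1).$$
The first relation forces $\beta_n>0$. The second bounds $\beta$ uniformly along the deformation.

Suppose $\beta_i=0$ for some $2\le i\le n-1$. The restart splits $R_{n+1}$ into two factors of degree at least two, and the zeros of each have product one. The factor that does not vanish at $\tau_{n+1}$ has distinct zeros in $(0,1]$, which is impossible. Hence $(\beta_2,\dots,\beta_n)\in\Omega_{n-1}$.

To locate $\beta_1$, put $\pi_i=(-1)^iP_i(1)$. By (3),
$$\pi_0=1,\qquad\pi_1=-\beta_1,\qquad\pi_{i+1}=-\beta_i\pi_{i-1}-\beta_{i+1}\pi_i,\qquad(-1)^nR_{n+1}(1)=\beta_n\pi_{n-1}.$$
It follows that
$$(-1)^nR_{n+1}(1)=-\beta_1W(\beta_2,\dots,\beta_n) \tag{13}$$
for a polynomial $W$ that is positive on $\Omega_{n-1}$. At our zero, the left side equals $(1-1/\tau_{n+1})\prod_{j\le n}(1/\tau_j-1)$. Thus $\beta_1<0$ while $\tau_n<1$, and $\beta_1=0$ when $\tau_n=1$.

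We have shown that the zeros stay in a compact subset of $\Omega'$ and that initially they all lie in $\Omega_n$. The degree may therefore be computed on $\Omega'$ at $\tau_n=1$.

There, by (13), the last component of $F_n$ is $\pm\beta_1W$. Without changing the zero set, we can deform $W$ to $1$ and scale $\beta_1$ to $0$ in the other components. These components become $(1-\tau_j)R_n(\tau_j;\beta_2,\dots,\beta_n)$ for $j<n$. The product formula for the degree gives $\deg F_n=\pm\deg F_{n-1}=\pm1$. ∎

### 2.4 DY momentum gradient descent

The schedules above use spectral information. The DY rule attains the small-step limit of Corollary 1 without any.

**Theorem 5.** *Apply (2) with DY momentum to a positive definite quadratic.*

*(a) Whenever $\beta_l^{DY}$ is defined, it minimizes $g(x^{(l+1)})$ over all real $\beta_l$. For $0<\alpha<2/L$, the iteration is defined until it reaches $x^*$, and*
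$$\|x^{(l+1)}-x^*\|_A\le\max\{|1-\alpha\mu|,|1-\alpha L|\}\,\|x^{(l)}-x^*\|_A .$$

*(b) Fix the problem, the starting point, and an $n$ not exceeding the termination index of CG. Then $x^{(2n)}\to\hat x^{(n)}$ as $\alpha\to0$.*

*Proof.* Put $d^{(l)}=x^{(l+1)}-x^{(l)}$, so that $\beta_l=\alpha\|r^{(l)}\|^2/\|d^{(l-1)}\|_A^2$.

(a) Using $Ad^{(l-1)}=r^{(l)}-r^{(l-1)}$, we compute
$$\begin{aligned}\langle r^{(l+1)},d^{(l-1)}\rangle&=\langle r^{(l)},d^{(l-1)}\rangle-\alpha\langle r^{(l)},r^{(l)}-r^{(l-1)}\rangle+\alpha\|r^{(l)}\|^2\\&=\langle r^{(l)},d^{(l-1)}+\alpha r^{(l-1)}\rangle=\beta_{l-1}\langle r^{(l)},d^{(l-2)}\rangle.\end{aligned}$$
This vanishes for $l=1$, and hence for all $l$. Its vanishing is the optimality condition for $\beta_l$. Comparison with $\beta_l=0$ gives the contraction. The contraction also shows that $d^{(l)}\ne0$ unless $x^{(l)}=x^*$.

(b) Let $\hat r^{(n)}$ and $\hat p^{(n)}$ be the CG gradients and directions, and let $\gamma_n=\|\hat r^{(n)}\|^2/\|\hat p^{(n)}\|_A^2$ be the CG step. We show by induction that $x^{(2n)}\to\hat x^{(n)}$ and $d^{(2n)}/\alpha\to\hat p^{(n)}$. Both hold for $n=0$. If they hold for $n$ and $\hat r^{(n)}\ne0$, then $r^{(2n+1)}\to\hat r^{(n)}$ and
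$$d^{(2n+1)}=-\alpha r^{(2n+1)}+\frac{\|r^{(2n+1)}\|^2}{\|d^{(2n)}/\alpha\|_A^2}\,\frac{d^{(2n)}}\alpha\ \longrightarrow\ \gamma_n\hat p^{(n)}.$$
Hence $x^{(2n+2)}\to\hat x^{(n+1)}$, and
$$\frac{d^{(2n+2)}}\alpha\ \longrightarrow\ -\hat r^{(n+1)}+\frac{\|\hat r^{(n+1)}\|^2}{\|\hat r^{(n)}\|^2}\,\hat p^{(n)}=\hat p^{(n+1)}.\qquad∎$$

## 3 Minimizing the sum of two functions

We now let $A$ be a sensing matrix, $f=\|\cdot\|_1$ and $g(x)=\frac12\|Ax-b\|^2$. The proximal method of [10] has the FISTA form
$$y^{(l+1)}=x^{(l)}+\beta_l(x^{(l)}-x^{(l-1)}),\qquad x^{(l+1)}=\operatorname{prox}_{\ell_1}\!\big(y^{(l+1)}-\delta\nabla g(y^{(l+1)});\,\delta\lambda\big), \tag{14}$$
with $x^{(-1)}=x^{(0)}$.

Call a problem *regular* if it has a minimizer $x^*$ with support $\Lambda$ such that $H=A_\Lambda^{\mathsf T}A_\Lambda$ has spectrum in $[\mu,L]$ and $|\nabla_ig(x^*)|<\lambda$ for $i\notin\Lambda$. Call a run *sign-preserving* if all its iterates have the sign pattern of $x^*$.

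For $\delta\le1/L$, put $u=\delta\mu$, $v=\delta L$ and $v'=\min\{v,(3+u)/4\}$. Define $\rho_{\rm p}$ by
$$\log\frac1{\rho_{\rm p}}=2\operatorname{artanh}\sqrt{\frac u{v'}}-\operatorname{artanh}\sqrt{\frac{u(1-v')}{v'(1-u)}} .$$
For $\delta=1/L$ and $\kappa\to\infty$, the right side is $(\sqrt3+o(1))/\sqrt\kappa$. The extremal problem behind this factor is of the type studied in Lorentz's theory of incomplete polynomials [11, 15], and we use the standard method for it.

**Theorem 6.** *Let $0<\delta\le1/L$.*

*(a) For each $N$, there are a regular problem with $|\Lambda|=N$ and a starting point $x^{(0)}\ne x^*$ with the following property. Every sign-preserving run of (14), with arbitrary real momenta, satisfies $\|x^{(2n)}-x^*\|\ge\rho_{\rm p}^{2n}\|x^{(0)}-x^*\|$ for $2n<N$.*

*(b) For each $n$, there is a nonnegative schedule such that $\|x^{(2n)}-x^*\|\le(\rho_{\rm p}+o(1))^{2n}\|x^{(0)}-x^*\|$ on every regular problem. Here $x^{(0)}$ is supported on $\Lambda$ and is sufficiently close to $x^*$, depending on $n$ and the problem. The $o(1)$ tends to zero as $n\to\infty$ and depends only on $n,u,v$.*

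*Proof.* In a sign-preserving run, the error on $\Lambda$ is $S_l(\delta H)$ times the initial error, where
$$S_{-1}=S_0=1,\qquad S_{l+1}=(1-t)\big((1+\beta_l)S_l-\beta_lS_{l-1}\big).$$
By induction, $S_l(0)=1$, $\deg S_l\le l$, and $(1-t)^{\lceil l/2\rceil}$ divides $S_l$. With $\xi=1/t$, we can therefore write
$$S_{2n}=\xi^{-2n}(\xi-1)^n\prod_{j=1}^n(\xi-\xi_j),\qquad\xi_j\in\mathbb C. \tag{15}$$
Any real $\xi_j$ are realized by $\beta_{2j-1}=\xi_j-1$ and $\beta_{2j}=0$. Let $J=[a_1,a_2]=[1/v',1/u]$. By (6), $2\log\rho_{\rm p}=G_J(1)-2G_J(0)$.

(a) Equations (5) and (15) give $\int\log|S_{2n}|\,d\nu_J\ge2n\log\rho_{\rm p}$. Apply the construction in (7) to the image of $\nu_J$ under $\xi\mapsto1/\xi$, with $\delta$ in place of $\alpha$. This gives a diagonal $H$ and a positive initial error. They come from the regular problem with $A=H^{1/2}$, $x^*=\mathbf 1$ and $b=A\mathbf 1+\lambda A^{-1}\mathbf 1$. Appending zero columns to $A$ makes the solution as sparse as desired.

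(b) For a fixed finite schedule, regularity and continuity make the stated runs sign-preserving. It remains to bound (15) on $[1/v,1/u]$.

For $y<a_1$, let $d\nu_y=\frac{\sqrt{(a_1-y)(a_2-y)}}{\xi-y}\,d\nu_J$ be the harmonic measure of $J$ seen from $y$. The balayage formula [15] states that
$$\int\log|\xi-\xi'|\,d\nu_y(\xi')=\log|\xi-y|-G_J(y)+G_J(\xi,y).$$
Here the Green function $G_J(\xi,y)$ vanishes for $\xi\in J$. For $y<\xi<a_1$, it equals $2\operatorname{artanh}(k(\xi)/k(y))$, where $k(y)=\sqrt{(a_1-y)/(a_2-y)}$.

Comparing densities shows that $\sigma=2\nu_0-\nu_1$ is a probability measure, because $4(1-v')\ge1-u$. Choose points $\xi_j\in J$ whose empirical measures converge weakly to $\sigma$. The corresponding momenta are nonnegative. Upper semicontinuity of the logarithmic kernel gives
$$\limsup_{n\to\infty}\ \max_{[1/v,1/u]}\frac1n\log|S_{2n}|\le2\log\rho_{\rm p}+\sup_{\xi\in[1/v,1/u]}\big(2G_J(\xi,0)-G_J(\xi,1)\big).$$
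The last expression in parentheses vanishes on $J$. If $v>v'$, then $k(0)=2k(1)$. In that case it is nonpositive on $[1,a_1)$, since $2\operatorname{artanh}(x/2)\le\operatorname{artanh}x$ for $0\le x\le1$. ∎

## 4 Conclusion

We determined the optimal worst-case rate of fixed-step momentum methods on quadratics for $\alpha\le1/L$. With nonnegative heavy-ball momentum, the optimal factor is (10), and it is attained by using momentum at every other step. For every $\alpha\ne\alpha_*$, the quantity $K_l$ in (1) must grow exponentially in the worst case, whichever nonnegative rule is used. For $\alpha\le1/L$, negative momenta remove the loss. We also found the optimal factor for sign-preserving runs of the FISTA-type scheme.

Two questions remain open. For $\alpha>1/L$ with $\alpha\ne\alpha_*$, we proved a strict loss but did not find its exact size. Also, our optimal schedules use large momenta and a known horizon, and we have not studied whether their rates can be reached stably in floating-point arithmetic.
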